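# A Deterministic Finish-Up Stage for Parallel Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give deterministic parallel algorithms that pass from a point of a polyhedron to its vertices. Let $W$ be the kernel of an integer matrix, and let $\kappa\ge2$ be a given bound on the ratios between the nonzero entries of its minimal-support vectors. Any bound on the subdeterminants will do. We write an arbitrary rational vector of $W$ exactly as a sign-preserving sum of polynomially many minimal-support vectors in $O^*(\log^2\kappa)$ time.¹ Hence, for polytopes $\{Ax=b,\ x\ge 0\}$ with integer data whose subdeterminants and right-hand side are quasi-polynomially bounded, finding a vertex at least as good as a given point is in NC, for every point and every objective. We also convert a near-optimal solution of any linear program with bounded feasible region into an optimal vertex in $O^*(L)$ time, where $L$ is the size parameter used by Goldberg, Plotkin, Shmoys, and Tardos. This supplies the finish-up stage they asked for. We do not settle their P-completeness question for unrestricted polytopes.

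¹ We write $O^*(f)$ for $O(f\log^{O(1)}S)$, where $S$ is the length of the input in bits. All our algorithms use polynomially many processors.

## 1 Introduction

In this paper we study the last stage of a parallel linear programming algorithm, in which a feasible point is replaced by a vertex. Goldberg, Plotkin, Shmoys, and Tardos [8] observed that the main loop of an interior-point method runs in $O^*(\sqrt N L)$ parallel time. Here $N$ is the number of variables and $L$ is, roughly, the logarithm of the largest subdeterminant of the data. For many combinatorial programs $L=O(\log N)$. The usual way of moving to a vertex eliminates one variable at a time, and for such programs it is slower than the whole main loop.

For bipartite matching, [8] removes this bottleneck by repeated degree splitting. Two questions about general linear programs are left open there. Can the finish-up stage be performed in $O^*(\sqrt NL)$ time? Is it P-complete to find a vertex that improves on a given interior point?

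We answer the first question with a deterministic finish-up stage that takes $O^*(L)$ time. It assumes that the near-optimal point has norm $2^{O(L)}$, which always holds if the feasible region is bounded. For the second question, we find an improving vertex in $O^*(L^2)$ time, with no restriction on the given point and with the objective omitted from the definition of $L$. Thus the problem is in NC whenever $L$ is polylogarithmic. This falls short of a full answer, since in general $L$ can be polynomial in the input length.

The second result follows from our main theorem, which concerns a basic operation of linear programming. Every vector in a subspace is a sum of minimal-support vectors, or *circuits*, that agree with it in sign [18]. Splitting a flow into cycles is a special case, and so is writing a point of a polytope as a convex combination of vertices. We compute such a decomposition exactly in $O^*(\log^2\kappa)$ time, where $\kappa$ bounds the ratios within a circuit. The entries of the vector may differ by exponential factors. The decomposition has $O(N^3\log N)$ terms, whereas the sequential method needs at most $N$. In particular, a fractional solution of any totally unimodular system with integral right-hand side can be written in NC as a convex combination of its integral roundings.

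Sequential algorithms for the finish-up stage were given by Megiddo [15] and by Beling and Megiddo [1]. In parallel, the combinatorial approach of [8] extends to flows, as in the work of Cohen [3]. Another approach perturbs the objective at random to make the optimum unique [11, 17]. Gurjar, Thierauf, and Vishnoi [9] derandomized this for polytopes with totally unimodular faces, at quasi-polynomial cost. Perturbation does not round a given point, since the perturbed program must still be solved. The parameter $\kappa$ is central to the sequential algorithms of Dadush, Natura, and Végh [5]; see also the survey [6].

Our algorithm works as follows. It repeatedly writes a point as the average of two others, each confined by the constraints to an ellipsoid of smaller volume. Coordinates that become small are frozen. The steps resemble those of the Dikin walk [10], and the freezing rule is that of Lovett and Meka [13]. The potential function is Vaidya's volumetric barrier [19], weighted in the spirit of Lee and Sidford [12].

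This process determines the leading bits of a decomposition, and its time grows with the number of bits required. To make the decomposition exact we must treat all scales of the vector at once. The difficulty is that a circuit found at a small scale may have wrong signs on the large coordinates. Correcting it by circuits from larger scales creates further wrong signs and increases its entries. We remove these errors in logarithmically many rounds. Each round squares the range of magnitudes on which the signs are right, and then replaces the corrected vector by a circuit.

The paper has the following plan. Section 2 contains definitions and known facts. Section 3 describes the splitting process, and Section 4 derives the finish-up stage from it. Section 5 gives the exact decomposition. Section 6 lists open problems.

## 2 Preliminaries

We use a deterministic CRCW PRAM and count bit operations. All inputs are rational, and accuracy parameters are part of the input. Ranks, kernels, solutions of linear systems, orthogonal projections, and orthogonal bases can be computed in $O^*(1)$ time [2, 16]. Inequalities and quotients of vectors are taken coordinatewise. We assume $N\ge2$.

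Let $W\subseteq \mathbf R^N$ be the kernel of an integer matrix $M$. A *circuit* of $W$ is a nonzero vector of $W$ with minimal support. Two circuits with the same support are proportional, and each is a multiple of an integer vector of length polynomial in that of $M$.

We assume that we are given a number $\kappa\ge2$ such that $|g_i|\le\kappa|g_j|$ for every circuit $g$ and all $i,j$ in its support. By Cramer's rule this inequality holds if $\kappa\ge D(M)$, where $D(M)$ is the largest absolute value of a subdeterminant of $M$. It remains valid if we change the signs of some coordinates, or restrict $W$ to the vectors that vanish on a given set.

A vector $g$ *conforms* to $u$ if $g_iu_i>0$ whenever $g_i\ne0$.

**Lemma 2.1** [18] Every $u\in W$ is the sum of at most $N$ circuits that conform to $u$.

We consider linear programs of the form
$$\text{minimize } c^tx\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1}$$
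with integer data and $N$ variables. Let $B\ge1$ bound the absolute values of the entries of $b$ and $c$. Following [8], we let $L$ be a given integer with
$$L\ \ge\ \log D(A)+\log N+\log B .$$
The *homogenization* of (1) is the subspace $\{(x,\tau):Ax=\tau b\}$. Expanding determinants along the column $b$ shows that $\kappa=2^{L+1}$ is valid for it. Its nonnegative circuits with $\tau=1$ are the vertices of the feasible region, and those with $\tau=0$ are the extreme rays. The objective value of a vertex has denominator at most $D(A)$, so two distinct such values differ by at least $2^{-2L}$.

We need one known derandomization result (see [7, 14]). We include a short proof.

**Lemma 2.2** There is an integer $\beta=O(\sqrt{\log N})$ with the following property. Given $v^1,\dots,v^N\in\mathbf Q^k$, we can find in $O^*(1)$ time a vector $s\in\{-1,1\}^k$ such that $|s^tv^i|\le\beta\|v^i\|_2$ for all $i$.

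*Proof:* Scale each nonzero $v^i$ to have norm in $(1/2,1]$, and round its entries toward zero to multiples of $1/k$. This changes $s^tv^i$ by at most 1. A signed partial sum of $v^i$ now takes at most $2k^2+1$ values.

Arrange the coordinates in a balanced binary tree. For each node we compute a list of $m$ sign patterns on its coordinates, where $m$ is a sufficiently large, polynomially bounded power of two. At a leaf, half of the patterns have each sign. At an internal node, form all $m^2$ concatenations from the children's lists, and sample $m$ of them pairwise independently.

By Chebyshev's inequality, some seed changes the distribution of each of the $N$ partial sums by at most $1/(4Nk)$ in total variation. We find it by trying all of the polynomially many seeds. Errors add over the tree, so at the root each sum is within $1/(4N)$ of its distribution under uniform signs. Under uniform signs, a sum exceeds $\sqrt{2\ln 8N}$ in absolute value with probability at most $1/(4N)$. Hence some pattern at the root satisfies all $N$ bounds. ∎

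## 3 Finding Near-Basic Solutions

In this section we split a point into points that are basic except for their small coordinates. No bound on $\kappa$ is needed here.

Fix a subspace $U_0\subseteq\mathbf R^N$ whose vectors have coordinate sum zero, a point $x\ge0$ with $\|x\|_1\le1$, and a threshold $\delta\in(0,1/2)$. Let $Q$ be the set of nonnegative points of $x+U_0$. A coordinate of $y\in Q$ is *small* if $y_i<\delta$. Let $U(y)$ consist of the vectors of $U_0$ that vanish on the small coordinates. We call $y$ *settled* if $U(y)=\{0\}$.

Let $U\subseteq U_0$ have dimension $k\ge1$, and let $y$ be positive on the support of $U$. Sums over $i$ below range over that support. For weights $p\ge0$, consider the quadratic form
$$q_{p,y}(g)=\sum_i p_i\,(g_i/y_i)^2,\qquad g\in U .$$
Its eigenvalues and determinant are taken in an orthonormal basis of $U$. Let $f(U,y)$ be the maximum of $\ln\det q_{p,y}$ over weights with sum at most 1. For an unsettled point $y$, with $k=\dim U(y)$, the potential function is
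$$\Phi(y)=2k\ln(2/\delta)-f(U(y),y).$$
On $U(y)$ all eigenvalues are at most $\delta^{-2}$, and uniform weights make them at least $1/N$. Therefore
$$k\le\Phi(y)\le k\lambda,\qquad\text{where }\lambda=\ln(4N/\delta^2). \tag{2}$$

For positive weights $p$ define
$$\ell_i(p)=\max\{(g_i/y_i)^2:\ g\in U,\ q_{p,y}(g)\le1\}.$$
This equals the sum of $(g_i/y_i)^2$ over any $q_{p,y}$-orthonormal basis of $U$. Hence $\sum_ip_i\ell_i(p)=k$. The next lemma is the iteration of Cohen, Cousins, Lee, and Yang [4], with rounding added.

**Lemma 3.1** For $0<\epsilon<1$, positive weights $p$ with sum 1 and with $\ell_i(p)\le e^\epsilon k$ for all $i$ can be computed in $O^*(1/\epsilon)$ time. They satisfy $\ln\det q_{p,y}\ge f(U,y)-\epsilon k$.

*Proof:* Start with uniform weights $p^1$. Obtain $p^{t+1}_i$ by rounding $p^t_i\ell_i(p^t)/k$ down to $O(\log(2/\epsilon))$ significant bits, losing a factor of at most $e^{\epsilon/2}$. Every $p^t$ has sum at most 1. For $r\ge(2/\epsilon)\ln N$,
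$$\prod_{t=1}^r\frac{\ell_i(p^t)}k\ \le\ e^{\epsilon r/2}\,\frac{p_i^{r+1}}{p^1_i}\ \le\ e^{\epsilon r}.$$
The function $1/\ell_i$ is a minimum of linear functions of $p$, so $\ln\ell_i$ is convex. The average of $p^1,\dots,p^r$ therefore has $\ell_i\le e^\epsilon k$. Scaling it up to sum 1 can only decrease $\ell_i$.

For any weights $p'$ with sum at most 1, the trace of $q_{p',y}$ relative to $q_{p,y}$ is $\sum_ip'_i\ell_i(p)\le e^\epsilon k$. The last claim now follows from the arithmetic-geometric mean inequality. ∎

Let $\gamma=1/(256\beta^2)$. Procedure *Split* is shown in Figure 1.

> **procedure** *Split*$(y)$
>
> 1. Let $U=U(y)$ and $k=\dim U$. If $k=1$, return the two endpoints of the segment $Q\cap(y+U)$.
> 2. Compute $p$ by Lemma 3.1 with $\epsilon=\gamma/8$. Write $\ell_i=\ell_i(p)$ and $\langle h,h'\rangle=\sum_ip_ih_ih'_i$.
> 3. Let $H$ be the space of vectors $h=g/y$ with $g\in U$ and $\sum_ip_i\ell_ih_i=0$.
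> 4. Find a $\langle\cdot,\cdot\rangle$-orthogonal basis $h^1,h^2,\dots$ of $H$ with $\sigma/4<\langle h^j,h^j\rangle\le\sigma$, where $\sigma=1/(32\beta^2k)$.
> 5. Apply Lemma 2.2 to the vectors $v^i=(h^1_i,h^2_i,\dots)$, and let $h=\sum_js_jh^j$.
> 6. Round the vector $(y_ih_i)$ to a vector $g\in U$, with error at most $\delta\gamma/64$ in each coordinate.
> 7. Return $y+g$ and $y-g$.

Figure 1: Splitting an unsettled point

For Step 6, take an integer basis of $U$ whose length is polynomial in the description of $U_0$. Truncate the coefficients in this basis to a fixed number of binary places, polynomial in that description and in $\log(1/\delta)$. Repeated splitting then changes $x$ only by dyadic vectors of fixed precision, until Step 1 applies. Thus the numbers do not grow, and every call takes $O^*(1)$ time.

**Lemma 3.2** *Split* returns two points of $Q$ of which $y$ is a convex combination. If we start at $x$ and repeatedly pass to either returned point, we reach a settled point within $T=O(\lambda\log N\log(N\lambda))=O^*(\log(1/\delta))$ calls.

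*Proof:* Small coordinates never change, so $U(y')\subseteq U(y)$ for a returned point $y'$. If $k=1$, each endpoint has a zero in the support of $U$, and is therefore settled.

Suppose $k\ge2$. We have $\|v^i\|_2^2\le\sigma\ell_i\le2k\sigma=1/(16\beta^2)$, so $|h_i|\le1/4$. Hence $|g_i|\le y_i/2$, and both returned points lie in $Q$. Since $\dim H\ge k-1\ge k/2$, we also have $\langle h,h\rangle\ge k\sigma/8=\gamma$.

The $p$-average of the $\ell_i$ is $k$, and none exceeds $e^\epsilon k$. Hence the coordinates with $\ell_i<k/2$ have total weight at most $2(e^\epsilon-1)\le4\epsilon$. They contribute less than $\gamma/4$ to $\langle h,h\rangle$. Consequently
$$\sum_ip_i\ell_ih_i^2\ \ge\ \frac{3k\gamma}8. \tag{3}$$

Multiply each $p_i$ by $e^{t_i}$. By the Cauchy–Binet formula, the logarithm of the resulting determinant is convex in $t$. Its gradient at $t=0$ is $(p_i\ell_i)$. For $y'=y\pm g$ this gives, on the space $U$,
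$$\ln\det q_{p,y'}-\ln\det q_{p,y}\ \ge\ -2\sum_ip_i\ell_i\ln(1\pm g_i/y_i).$$
Replacing $g_i/y_i$ by $h_i$ changes the right-hand side by at most $k\gamma/16$. Now use $\ln(1+t)\le t-t^2/3$ for $|t|\le1/2$. The linear term vanishes because $h\in H$, and the quadratic term is at least $k\gamma/4$ by (3). With Lemma 3.1 we get
$$f(U,y')-f(U,y)\ \ge\ \frac{k\gamma}4-\frac{k\gamma}{16}-\frac{k\gamma}8\ =\ \frac{k\gamma}{16}.$$

It remains to account for newly small coordinates. Let $k'=\dim U(y')$, and suppose $k'\ge1$. For any weights with sum at most 1, the form at $y'$ has eigenvalues at most $4/\delta^2$ on $U$. By interlacing,
$$f(U(y'),y')\ \ge\ f(U,y')-2(k-k')\ln(2/\delta).$$
Using (2), we conclude that
$$\Phi(y')\ \le\ \Phi(y)-\frac{k\gamma}{16}\ \le\ \Big(1-\frac{\gamma}{16\lambda}\Big)\Phi(y).$$
The potential starts at no more than $N\lambda$ and is at least 1 at every unsettled point. The bound follows. ∎

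Following both returned points would produce exponentially many points. We prevent this by applying the same process to their coefficients.

**Lemma 3.3** Let $\|x\|_1=1$. In $O^*(\log^2(1/\delta))$ time we can find at most $N$ settled points $y^j\in Q$ and coefficients $\alpha_j>0$ such that $\sum_j\alpha_jy^j\le x$ and $\sum_j\alpha_j\ge1-\delta$.

*Proof:* Start with the single point $x$, with coefficient 1, and perform $T$ rounds. In each round, split all unsettled points, and divide their coefficients so that $\sum_j\alpha_jy^j$ is unchanged. This leaves at most $2N$ points.

Next consider the subspace $\{a:\sum_ja_jy^j=0\}$. Its vectors have coordinate sum zero, because every $y^j$ has coordinate sum 1. Apply Lemma 3.2 to this subspace, the point $\alpha$, and the threshold $\delta'=\delta/(2NT)$. We obtain a settled vector of coefficients that represents the same combination. The points with coefficient at least $\delta'$ are then linearly independent, so there are at most $N$ of them. Discard the others.

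The coefficients discarded in all rounds sum to at most $\delta$. After $T$ rounds every remaining point is settled, by Lemma 3.2. Each round takes $O^*(\log(1/\delta))$ time.

The points have polynomial length, independently of the coefficients. A round multiplies a common denominator of the coefficients by an integer whose length is polynomial in that of the points and of $\delta'$. Hence the coefficients also have polynomial length. ∎

## 4 The Finish-Up Stage

We now apply the splitting process inside a subspace $W$, taking $U_0=\{g\in W:\sum_ig_i=0\}$. The bound $\kappa$ implies that a settled point is close to a circuit.

**Lemma 4.1** Let $y\in W$ be nonnegative and settled, with $\|y\|_1=1$, and let $N^2\kappa\delta<1$. In $O^*(1)$ time we can find a circuit $g$ with $0\le g\le y$ and $\|y-g\|_1\le N^2\kappa\delta$.

*Proof:* Let $W'$ consist of the vectors of $W$ that vanish on the small coordinates of $y$. No nonzero vector of $W'$ has coordinate sum zero, so $\dim W'\le1$.

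Decompose $y$ as in Lemma 2.1. A circuit in the decomposition that uses a small coordinate has all entries below $\kappa\delta$. The sum of these circuits has 1-norm at most $N^2\kappa\delta<1$. Hence there are other circuits in the decomposition, and they lie in $W'$. Thus $W'$ is spanned by a nonnegative circuit. Its largest multiple not exceeding $y$ has the required properties. ∎

**Theorem 4.2** Suppose that (1) has a finite optimum. Given a feasible point $x$ with $\|x\|_1\le2^{O(L)}$ whose value is within $2^{-2L-1}$ of the optimum, an optimal vertex can be computed in $O^*(L)$ time.

*Proof:* Work in the homogenization of (1). Let $R=1+\|x\|_1$ and $\mu=2^{-2L-1}$, and define the linear function
$$\varphi(x',\tau)=c^tx'-(c^tx+\mu)\,\tau .$$
Its coefficients are at most $BR$ in absolute value, and its value at $(x,1)/R$ is $-\mu/R$.

Choose $\delta=2^{-O(L)}$ with $BR(N+1)^2\kappa\delta<\mu/R$. Start from $(x,1)/R$ and split repeatedly, always keeping the point with the smaller value of $\varphi$. After $O^*(L)$ time we reach a settled point with $\varphi\le-\mu/R$. Lemma 4.1 then gives a nonnegative circuit with $\varphi<0$.

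This circuit cannot have $\tau=0$, because the optimum is finite. It therefore yields a vertex of value less than $c^tx+\mu$. That value exceeds the optimum by less than $2^{-2L}$, so the vertex is optimal. ∎

If the feasible region is bounded, every feasible point is a convex combination of vertices and has norm $2^{O(L)}$. Ye's interior-point algorithm, started from a primal-dual solution with potential $O(\sqrt NL)$, reaches duality gap $2^{-2L-1}$ in $O(\sqrt NL)$ iterations (see [8, Lemma 2.1] and its proof). As in [8], we charge $O^*(1)$ time for an iteration.

**Corollary 4.3** Given such an initial solution, an optimal vertex of any linear program with bounded feasible region can be computed deterministically in $O^*(\sqrt NL)$ time.

## 5 Exact Decomposition

In this section we decompose an arbitrary vector of $W$ into circuits. We first allow an error that is small in norm, then an error that is small relative to each coordinate, and finally no error.

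**Lemma 5.1** Given a nonzero $u\in W$ and $0<\epsilon<1$, we can find in $O^*(\log^2(\kappa/\epsilon))$ time at most $N$ circuits that conform to $u$, with the following property. If $v$ is their sum, then $u-v$ conforms to $u$ and $\|u-v\|_1\le\epsilon\|u\|_1$.

*Proof:* After changing signs and scaling, we may assume $u\ge0$ and $\|u\|_1=1$. Apply Lemma 3.3 with $\delta=\epsilon/(4N^2\kappa)$, and replace each $y^j$ by the circuit $g^j$ of Lemma 4.1. The sum of the circuits $\alpha_jg^j$ lies between 0 and $u$, and has 1-norm at least $1-\epsilon/2$.

To keep the output short, write each circuit as a multiple of a primitive integer vector. Round the multiplier down to $O(\log(2/\epsilon))$ significant bits, with relative error at most $\epsilon/2$. ∎

We call $\|u-v\|_1$ the *error* of this decomposition. Every use of the lemma below has $\epsilon\ge(N\kappa)^{-O(1)}$, and so takes $O^*(\log^2\kappa)$ time.

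Let $z\in W$ be strictly positive. For $\theta>0$, let $z^{[\theta]}$ be the vector of least Euclidean norm in $W$ that agrees with $z$ on all coordinates with $z_i\le\theta$. It can be computed in $O^*(1)$ time, and it may be negative on the other coordinates. We have
$$\|z^{[\theta]}\|_1\le N^2\kappa\theta. \tag{4}$$
To see this, decompose $z$ as in Lemma 2.1, and keep the circuits that use a coordinate with $z_i\le\theta$. Their sum agrees with $z$ on these coordinates and has entries at most $N\kappa\theta$.

The next lemma provides the circuits that we use to correct wrong signs.

**Lemma 5.2** In $O^*(\log^2\kappa)$ time we can find, for every $i$, a nonnegative circuit $g^i$ with $g^i_i=1$ that uses only coordinates $j$ with $z_j\ge z_i/(2N\kappa)$.

*Proof:* We maintain circuits $g^i$ with all the stated properties except nonnegativity, and a number $R\ge2$ such that
$$g^i_j<0\quad\text{only if}\quad z_j>Rz_i. \tag{5}$$

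To start, decompose $z^{[2z_i]}$ with error at most $z_i/2$, using (4) and Lemma 5.1. One of the circuits has $i$th entry at least $z_i/(2N)$. All its nonzero entries are then at least $z_i/(2N\kappa)$ in absolute value. Where $z_j\le2z_i$, its $j$th entry lies between 0 and $z_j$. Hence it has the required support and satisfies (5) with $R=2$. Scale it to obtain $g^i$.

To replace $R$ by $R^2$, form for every $i$ in parallel the vector
$$u=g^i+\sum_{j:\ g^i_j<0}|g^i_j|\,g^j .$$
Every $j$ in the sum has $z_j>Rz_i$. Hence $u$ uses only coordinates $l$ with $z_l\ge z_i/(2N\kappa)$.

Consider a coordinate $l$ with $z_l\le R^2z_i$. For every $j$ in the sum we have $z_l<Rz_j$, and so $g^j_l\ge0$. If $g^i_l$ is negative, it is cancelled by the term $j=l$. Thus $u_l\ge0$. The same argument gives $u_i\ge1$.

All entries of the circuits involved are at most $\kappa$ in absolute value, so $\|u\|_1\le2N^2\kappa^2$. Decompose $u$ with error at most $1/2$. Some circuit in the decomposition has a positive $i$th entry. It conforms to $u$, so after scaling it can serve as the new $g^i$.

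After $O(\log S)$ rounds, $R$ exceeds every ratio $z_j/z_i$. By (5), the circuits are then nonnegative. ∎

**Lemma 5.3** In $O^*(\log^2\kappa)$ time we can find at most $N^2$ nonnegative circuits whose sum $q$ satisfies $z/44\le q\le z/2$.

*Proof:* Let $\Lambda=\lceil8N^3\kappa^3\rceil$, and for an integer $t$ let $I_t=\{i:\Lambda^t\le z_i<\Lambda^{t+1}\}$. We treat the at most $N$ nonempty classes in parallel.

For the class $I_t$, let $\theta=\Lambda^{t+2}$ and decompose $z^{[\theta]}$ with error at most $\Lambda^t/4$. Let $v$ be the sum of those circuits in the decomposition that meet $I_t$. Each of them has entries at most $\kappa\Lambda^{t+1}$ in absolute value. Therefore:

- $\|v\|_\infty\le N\kappa\Lambda^{t+1}$ and $v\le z$;
- $v_i\ge z_i-\Lambda^t/4$ for $i\in I_t$;
- $v_j<0$ only if $z_j>\theta$.

Correct the negative entries with the circuits of Lemma 5.2, by setting
$$u=v+\sum_{j:\ v_j<0}|v_j|\,g^j .$$
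The added vector has entries at most $N^2\kappa^2\Lambda^{t+1}$. It uses only coordinates with $z_l\ge\theta/(2N\kappa)\ge N^2\kappa^2\Lambda^{t+1}$, so it is at most $z$. Hence $0\le u\le2z$ and $\|u\|_\infty\le\Lambda^{t+2}$.

Decompose $u$ with error at most $\Lambda^t/8$, and discard every circuit that has a nonzero entry below $\Lambda^{t-1}$. Discarding costs at most $N\kappa\Lambda^{t-1}\le\Lambda^t/8$ in each coordinate. Let $q^t$ be the sum of the remaining circuits. For $i\in I_t$ we have $q^t_i\ge z_i-\Lambda^t/2\ge z_i/2$.

Now fix $l\in I_s$. If $q^t_l>0$, then $\Lambda^{t-1}\le q^t_l\le2z_l<\Lambda^{s+2}$, and so $t\le s+2$. The five values $t=s-2,\dots,s+2$ contribute at most $10z_l$ to $\sum_tq^t_l$. The smaller values contribute at most $\sum_{t\le s-3}\Lambda^{t+2}\le z_l$. Thus $z/2\le\sum_tq^t\le11z$, and we divide all circuits by 22. ∎

**Corollary 5.4** Let $\eta=1/(12N^2)$. In $O^*(\log^2\kappa)$ time we can find $O(N^2\log N)$ nonnegative circuits whose sum $q$ satisfies $(1-\eta)z\le q\le z$.

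*Proof:* Apply Lemma 5.3 $O(\log N)$ times, each time to the remainder, which stays strictly positive. Because of the rounding in Lemma 5.1, each application increases the length of the remainder by an additive term polynomial in $S$. ∎

To remove the remaining error, we decompose several vectors that surround $z$ and express $z$ through the results.

**Theorem 5.5** Any rational vector $z\in W$ can be written exactly as the sum of $O(N^3\log N)$ circuits that conform to $z$, deterministically, in $O^*(\log^2\kappa)$ time.

*Proof:* Assume $z\ne0$. After changing signs and restricting $W$ to the support of $z$, we may assume $z>0$. Let $k=\dim W$. Find a basis $w^1,\dots,w^k$ of $W$ that is orthogonal for the inner product $\sum_iu_iv_i/z_i^2$, with norms in $(1/4,1/2]$. Each vector $z\pm w^j$ lies between $z/2$ and $3z/2$.

Apply Corollary 5.4 to these $2k$ vectors in parallel. We obtain sums of nonnegative circuits
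$$q^{j}_\pm=z\pm w^j-e^j_\pm,\qquad\text{where } e^j_\pm\in W\ \text{ and }\ 0\le e^j_\pm\le\tfrac32\eta z .$$
We look for numbers $a_j$ such that
$$z=\sum_{j=1}^k\Big[\Big(\frac1{2k}+a_j\Big)q^j_++\Big(\frac1{2k}-a_j\Big)q^j_-\Big]. \tag{6}$$
This equation is equivalent to
$$\sum_ja_j\big(2w^j-(e^j_+-e^j_-)\big)=\frac1{2k}\sum_j(e^j_++e^j_-).$$

A vector $e\in W$ with $|e|\le\frac32\eta z$ has norm at most $\frac32\eta\sqrt N$. Its coordinates in the basis $w^j$ are therefore at most $6\eta\sqrt N\le1/(2N)$ in absolute value. In this basis the equation reads $(2I-E)a=d$, where all entries of $E$ and $d$ are at most $1/(2N)$ in absolute value. The absolute row sums of $E$ are at most $1/2$. Hence there is a unique solution, and it has $|a_j|\le1/(2N)\le1/(2k)$.

We compute it in $O^*(1)$ time. All coefficients in (6) are then nonnegative, so (6) is the required decomposition. ∎

**Corollary 5.6** Let $P=\{x:Ax=b,\ x\ge0\}$, and let $\kappa$ be valid for its homogenization. The following can be done in $O^*(\log^2\kappa)$ time for any rational $x\in P$.

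- Write $x$ as a convex combination of vertices plus a nonnegative combination of extreme rays.
- For any rational objective $c$ that is bounded below on $P$, find a vertex $v$ with $c^tv\le c^tx$. If $x>0$ and the objective is not constant on $P$, the inequality can be made strict.

In particular, both tasks take $O^*(L^2)$ time, with $c$ omitted from the definition of $L$. They are in NC when $D(A)$ and $\|b\|_\infty$ are at most $2^{\log^{O(1)}S}$.

*Proof:* Apply Theorem 5.5 to $(x,1)$. The rays have nonnegative cost, so the cheapest vertex in the decomposition costs at most $c^tx$. For strict inequality, first move $x$ a short distance against the projection of $c$ on the kernel of $A$. ∎

**Corollary 5.7** Let $A$ be totally unimodular, and let $x$ be a rational vector such that $Ax$ is integral. In $O^*(1)$ time, $x$ can be written as a convex combination of integer vectors $y$ with $Ay=Ax$ and $\lfloor x\rfloor\le y\le\lceil x\rceil$.

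*Proof:* Consider the polytope of pairs $(u,u')\ge0$ with $Au=A(x-\lfloor x\rfloor)$ and $u+u'=\lceil x\rceil-\lfloor x\rfloor$. Its matrix is totally unimodular, and its right-hand side is integral with entries at most $N$ in absolute value. Thus its vertices are integral and $L=O(\log N)$. Apply Corollary 5.6 to the point $(x-\lfloor x\rfloor,\lceil x\rceil-x)$. ∎

## 6 Conclusions

We have shown that a deterministic finish-up stage for bounded linear programs takes $O^*(L)$ time, so it is not the bottleneck of a parallel interior-point method. When the ratios within circuits are quasi-polynomially bounded, an exact decomposition into circuits is in NC. Two problems remain.

The first is to remove the dependence on $\kappa$, which would settle the P-completeness question of [8] for all polytopes. A natural intermediate case is a matrix $A$ with small subdeterminants and an arbitrary right-hand side. Our method allows exponentially large ratios in the given point and in the objective, but not in the vertices.

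The second is to reduce the number of circuits in Theorem 5.5 to $N$. This amounts to finding a vertex of the polytope of coefficients, whose right-hand side is arbitrary. It is therefore an instance of the first problem.
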